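# Alternating two-stage methods for irreducible M-matrices: two block partitions leave few slow modes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study alternating two-stage methods for consistent linear systems with an irreducible M-matrix of order $n$, which may be singular and nonsymmetric. For every block size $s$, we prove that there exist a diagonal outer shift and two partitions of the unknowns into blocks of size at most $s$ with the following property. After $O(\log^{31}n)$ inner iterations alternating between the two block Jacobi splittings, with exact block solves, only $O(n/s)$ eigenvalues of the outer iteration matrix exceed $1/2$ in modulus. A coarse correction of rank $O(n/s)$ then gives convergence factor at most $1/2$. The constants do not depend on the entries or on the graph of the matrix. The number two cannot be reduced: with one partition, the same eigenvalue bound requires at least of order $s^{1/4}$ inner iterations for the periodic five-point Laplacian. The order $n/s$ is also optimal. The result is one of existence, and no fast construction is claimed.

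## 1. Introduction

Let $A$ be an irreducible M-matrix of order $n$, singular or not, and let $b$ lie in its range. We are interested in the parallel iterative solution of

$$Ax=b. \tag{1}$$

The main example is the stationary distribution of an irreducible Markov chain.

A two-stage method [1,2] starts from a splitting $A=M-N$. At outer step $l$ it applies $q$ inner iterations, started at $x^{(l)}$, to the system $Mz=Nx^{(l)}+b$. The alternating version [3–5] uses two splittings $M=P-Q=R-S$, and one inner iteration is

$$z\leftarrow P^{-1}(Qz+Nx^{(l)}+b),\qquad z\leftarrow R^{-1}(Sz+Nx^{(l)}+b). \tag{2}$$

One may instead compute both updates from the same vector and average them. The inner iteration matrix is, respectively,

$$H=R^{-1}SP^{-1}Q\qquad\text{or}\qquad H=\tfrac12(P^{-1}Q+R^{-1}S), \tag{3}$$

and the outer iteration matrix is

$$T=H^q+(I-H^q)M^{-1}N. \tag{4}$$

In this paper $N$ is diagonal, and $P$ and $R$ are the block diagonal parts of $M$ for two partitions of the unknowns. Each half step of (2) consists of independent block solves followed by an exchange of values. Taken together, the blocks form an overlapping decomposition in which every row is used twice.

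Migallón, Migallón and Penadés [5] analyze the convergence of a class of methods containing (2), and they test overlapping versions in which shared rows are averaged. In their experiments overlap saves about 10% of the time for a Laplace matrix. For a nearly completely decomposable chain it reduces one iteration count from 6867 to 584. They conclude that the useful amount of overlap depends on the matrix and on the blocks, and they describe the convergence rate with overlap as open, particularly for singular systems. Other results on overlap appear in [6,7], and heuristics for choosing it in [8].

This raises the question of what such a method can achieve when the blocks are chosen well. Theorem 2 shows that two partitions are enough for every irreducible M-matrix. For each $s$, there are a shift $N$ and two partitions with blocks of size at most $s$ such that $O(\log^{31}n)$ inner iterations leave only $O(n/s)$ eigenvalues of $T$ outside the disc of radius $1/2$. With $p$ processes and $s\approx n/p$, this is a bounded number of slow modes per process, however stiff the chain is. One partition is not enough (Theorem 3).

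The closest convergence guarantees come from spectral coarse spaces [9–11], which are analyzed mainly for symmetric positive definite matrices. There the subdomains are given, and the coarse dimension is whatever a spectral threshold produces. The results of [12,13] derive small, weakly connected sets from the presence of many small eigenvalues of a symmetric or symmetrized Laplacian, but they do not give a block iteration. The almost linear time solvers for Markov chains [14] rest on sparsification rather than on diagonal blocks of $A$. We know of no earlier bound that controls both the iteration count and the coarse dimension for arbitrary M-matrices while using each row a bounded number of times.

The difficulty is that the interfaces of two partitions into small blocks must in general meet, as they do in a plane grid. At those places there is effectively no overlap. For the Laplacian, cross points typically cost logarithmic factors, as in substructuring [15]. For a general matrix they can lie in regions that trap the iteration for a long time. We start with thick interfaces and make them thinner in $O(\log n)$ steps, each of which avoids such regions with almost no loss.

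Several ingredients are borrowed: ball growing from [16], the use of entropy to bound distances between harmonic measures from [17], convexity of the spectral radius from [18], and the passage from a Doeblin-type condition to a small number of large eigenvalues from [19].

Section 2 fixes notation. Section 3 proves the convergence results, Section 4 gives the lower bounds, and Section 5 concludes.

## 2. Notation and preliminaries

Let $n\ge2$, $X=\{1,\dots,n\}$ and $\Lambda=1+\log n$. The letter $C$ denotes positive absolute constants. The vector of ones is $e$, and $1_Z$ is the indicator of $Z\subseteq X$. Products of vectors and all inequalities are entrywise, and $\mu(Z)=\sum_{i\in Z}\mu_i$. We write $a_+=\max(a,0)$ and $\operatorname{clip}(a)=\min(a_+,1)$. For $v>0$, let $\|x\|_v=\max_i|x_i|/v_i$.

**Lemma 1** ([20]). *(a) An irreducible M-matrix $A$ has a vector $v>0$ with $Av\ge0$, and its proper principal submatrices are nonsingular M-matrices. If $A$ is singular, any such $v$ spans its null space. Otherwise $A^{-1}>O$.*

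*(b) An irreducible matrix $M$ with nonpositive off-diagonal entries and $Me\ge0$, $Me\ne0$, is a nonsingular M-matrix.*

*(c) A matrix with nonpositive off-diagonal entries and a regular splitting $F-G$ is a nonsingular M-matrix if and only if $\rho(F^{-1}G)<1$.*

**Lemma 2** (Weyl; see [21]). *The sum of the $k$ largest moduli of the eigenvalues of a matrix is at most the sum of its $k$ largest singular values.*

The next lemma is ball growing [16] with two weights.

**Lemma 3.** *Let $d$ be a pseudometric on $X$, $\Delta>0$ and $0<\eta\le1$. Let $\mu\ge0$, and let $a\ge0$ be an integer vector with $a(X)\le n_1$, where $n_1\ge n$. Then $X$ has a partition into sets $U$ of diameter at most $C\Delta\eta^{-1}\log n_1$, with nonempty cores $U^\circ\subseteq U$ at mutual distance greater than $\Delta$, such that*

$$\mu(U\setminus U^\circ)\le\eta\,\mu(U^\circ),\qquad a(U\setminus U^\circ)\le\eta\,a(U^\circ).$$

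**Proof.** Choose a remaining point of largest $\mu$-weight. Let $U_k$ be the set of remaining points within distance $k\Delta$ of it. Take the first $k\ge0$ for which neither weight grows by a factor greater than $1+\eta$ from $U_k$ to $U_{k+1}$. Each weight violates this condition at most $1+\log n_1/\log(1+\eta)$ times. Put $U^\circ=U_k$ and $U=U_{k+1}$, remove $U$, and repeat. $\square$

A stochastic matrix $\Phi$ defines the Hellinger pseudometric

$$d_\Phi(i,j)^2=\sum_z\big(\sqrt{\Phi_{iz}}-\sqrt{\Phi_{jz}}\big)^2 .$$

The inequality $\log u\ge2(1-u^{-1/2})$ gives

$$d_\Phi(i,j)^2\le\sum_z\Phi_{iz}\log(\Phi_{iz}/\Phi_{jz}). \tag{5}$$

Let $M=D-W$ be an irreducible nonsingular M-matrix, where $D$ is positive diagonal and $W\ge O$. We allow $W$ to have diagonal entries. For a path $\gamma=(i_0,\dots,i_k)$ in $X$ and a vector $c$ with $D_{ii}+c_i>0$ for all $i$, put

$$p_c(\gamma)=\prod_{h=0}^{k-1}\frac{W_{i_hi_{h+1}}}{D_{i_hi_h}+c_{i_h}}.$$

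By Lemma 1(c), the sum $\sum_\gamma p_c(\gamma)$ over all finite paths converges exactly when $M+\operatorname{Diag}(c)$ is a nonsingular M-matrix. If $Me\ge0$ and $c\ge0$, the factors are the transition probabilities of the *walk of* $M+\operatorname{Diag}(c)$, which is killed with the missing probability. Its lifetime has finite moments.

A *segment* of a path is a run of consecutive positions. For a family $\mathcal F$ of subsets of $X$, let $\chi_{\mathcal F}(\gamma)$ be the largest number of segments of $\gamma$, with no position in common, whose sets of visited states belong to $\mathcal F$.

**Definition 1.** A vector $c\ge0$ *controls* $\mathcal F$ if $\sum_\gamma p_c(\gamma)2^{\chi_{\mathcal F}(\gamma)}<\infty$. It is a *clock* for a pseudometric $d$ if, for all $Z\subseteq X$ and $0<r\le1$, the vector $r^{-2}c1_Z$ controls $\{\sigma\subseteq Z:\operatorname{diam}_d\sigma\ge r\}$. The *size* of $c$ is

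$$[c]=\rho\big(M^{-1}\operatorname{Diag}(c)\big).$$

The first two properties persist when $c$ is increased. All three notions are unchanged by transposition and by positive diagonal similarity of $M$. Indeed, up to reversal of paths, these operations change $p_c$ by bounded factors.

## 3. Convergence

Up to the end of Theorem 1, $M=D-W$ is any irreducible nonsingular M-matrix. We first show that a controlling vector of small size bounds the number of segments for $M$ itself.

**Lemma 4.** *(a) The size is monotone, positively homogeneous and subadditive, and $[c]\le\|M^{-1}c\|_\infty$.*

*(b) If $c$ controls each of $\mathcal F_1,\dots,\mathcal F_h$ and $\mathcal F\subseteq\bigcup_k\mathcal F_k$, then*

$$\sum_\gamma p_0(\gamma)\exp(\chi_{\mathcal F}(\gamma)/L)<\infty\qquad\text{for }L=2h([c]+2).$$

**Proof.** For $0<\lambda<1$, the arithmetic–geometric mean inequality gives

$$p_{\lambda c+(1-\lambda)c'}\le p_c^{\lambda}\,p_{c'}^{1-\lambda}\le p_c+p_{c'}. \tag{6}$$

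By Lemma 1(c), $M-\operatorname{Diag}(c)/a$ is a nonsingular M-matrix exactly when $a>[c]$. The vector $-(c+c')/(a+a')$ is a convex combination of $-c/a$ and $-c'/a'$, so (6) proves subadditivity. The rest of (a) is immediate.

For (b), put $a=[c]+1$ and $\lambda=1/(a+1)$, so that $\lambda c-(1-\lambda)c/a=0$. Since $\chi_{\mathcal F}\le\sum_k\chi_{\mathcal F_k}$,

$$p_0\,2^{\lambda\chi_{\mathcal F}/h}\le\big(p_c2^{\chi_{\mathcal F}/h}\big)^{\lambda}p_{-c/a}^{1-\lambda}\le\sum_kp_c2^{\chi_{\mathcal F_k}}+p_{-c/a}.$$

The right side is summable over paths. $\square$

Entropy supplies clocks for Hellinger pseudometrics.

**Lemma 5.** *Let $\omega\ge Me\ge0$, $\tilde M=M+\operatorname{Diag}(\omega-Me)$ and $\Phi=\tilde M^{-1}\operatorname{Diag}(\omega)$. Then $\Phi$ is stochastic, and $d_\Phi$ has a clock $c$, relative to $M$, with $\tilde M^{-1}c\le16\Lambda e$.*

**Proof.** We have $\tilde Me=\omega$, so $\Phi$ is stochastic. Sums over $z$ are taken over $\{\omega_z>0\}$; these columns of $\Phi$ are positive and the others vanish. Let

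$$w_i=-\sum_z\Phi_{iz}\log\Phi_{iz}\in[0,\log n].$$

The equation $\tilde M\Phi=\operatorname{Diag}(\omega)$ expresses row $i$ of $\Phi$ as a convex combination of a unit vector and of the other rows, the latter with weights $-\tilde M_{ij}/\tilde M_{ii}$. Concavity of entropy gives $\tilde Mw\ge0$. Put $c=\omega+16\tilde Mw$. Then $\tilde M^{-1}c=e+16w\le16\Lambda e$.

Fix $Z$ and $0<r\le 1$, and let $c'=r^{-2}c1_Z$. For $j\in Z$ put $g_i=\sum_z\Phi_{iz}\log(\Phi_{iz}/\Phi_{jz})$. Then $g=-w+\Phi y$ with $y\ge0$, so $\tilde Mg\ge-\tilde Mw$. The vector $u=g+r^2e/16$ therefore satisfies, on $Z$,

$$(M+\operatorname{Diag}(c'))u\ \ge\ \tilde Mu+16r^{-2}(\tilde Mw)u\ \ge\ \tilde Mg+\tilde Mw\ \ge\ 0. \tag{7}$$

Run the walk of $M+\operatorname{Diag}(c')$. Whenever it is at a point $j\in Z$ and no *trial* is running, start one. The trial ends when the walk is killed or leaves $\{i\in Z:d_\Phi(i,j)<r/2\}$, and the next trial may start at that same position. A trial *succeeds* if it ends at distance at least $r/2$ from $j$.

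Let $\pi_s$ and $\pi_k$ be the probabilities of success and of killing in a trial. By (5), (7) and optional stopping,

$$\frac{r^2}{16}=u_j\ge\frac{r^2}{16}(1-\pi_k)+\frac{r^2}{4}\pi_s .$$

Hence $\pi_s\le\pi_k/4$. Give each trial the factor $4$ if it succeeds, $1/4$ if the walk is killed, and $1$ otherwise. Each factor has conditional mean at most one. Thus the total number $Y$ of successes satisfies $\mathbb E\,4^Y\le4$.

Every segment inside $Z$ of diameter at least $r$ contains the end of a successful trial. So the count $\chi$ of such segments is at most $Y$. If $\zeta$ is the lifetime, then

$$\sum_\gamma p_{c'}(\gamma)2^{\chi(\gamma)}\le\sum_i\mathbb E_i(\zeta2^Y),$$

which is finite by the Cauchy–Schwarz inequality. $\square$

The next lemma says that a vector can be redistributed within small sets at almost no cost in size.

**Lemma 6.** *Let $m\ge0$, $m\ne0$, and $\kappa\ge1$. There exist a vector $\mu\ge0$ and pseudometrics $d^+,d^-$, with a common clock of size at most $32\kappa\Lambda$, such that the following holds. Suppose that $X$ is partitioned into sets $U$ of diameter at most $\delta$ in both pseudometrics. Suppose also that $0\le f\le Fe$ and $(f\mu)(U)\le\beta\mu(U)$ for every $U$. Then*

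$$[fm]\le\Big(\big(\sqrt\beta+\delta\sqrt{2F}\big)^2+F/\kappa\Big)[m].$$

**Proof.** Since $M^{-1}>O$, we have $[m]>0$, and we may normalize $[m]=1$. The Perron vectors of $M^{-1}\operatorname{Diag}(m)$ and $M^{-T}\operatorname{Diag}(m)$ are positive. After a diagonal similarity we thus have $Me=m$ and $M^Tu=mu$ for some $u>0$. Put

$$\mu=mu,\quad \tilde M=M+(\kappa-1)\operatorname{Diag}(m),\quad \Phi=\kappa\tilde M^{-1}\operatorname{Diag}(m),\quad \Gamma=M^{-1}\operatorname{Diag}(m).$$

Both $\Phi$ and $\Gamma$ are stochastic. Lemma 5, with $\omega=\kappa m$, gives a clock for $d^+=d_\Phi$. Its size is at most $16\kappa\Lambda$, because $M^{-1}=(I+(\kappa-1)\Gamma)\tilde M^{-1}$.

The same construction for $\operatorname{Diag}(u)^{-1}M^T\operatorname{Diag}(u)$ gives a stochastic matrix $\Phi^*$ with $\mu_i\Phi^*_{iz}=\mu_z\Phi_{zi}$, and a clock for $d^-=d_{\Phi^*}$. The sum of the two clocks is the required common clock.

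Work in $\ell^2(\mu)$ on the support of $m$. There $\Phi$ and $\Phi^*$ are mutually adjoint contractions. Let $E$ be the orthogonal projection that averages over each set $U$. For $i,j\in U$, Cauchy–Schwarz gives

$$|(\Phi\xi)_i-(\Phi\xi)_j|^2\le2\delta^2\big((\Phi\xi^2)_i+(\Phi\xi^2)_j\big).$$

Multiply by $\mu_i\mu_j/(2\mu(U))$ and sum. This yields $\|(I-E)\Phi\|\le\sqrt2\,\delta$. Let $\Sigma=\operatorname{Diag}(\sqrt f)$. Since $\|\Sigma E\|\le\sqrt\beta$, we obtain

$$\|\Sigma\Phi\|\le\sqrt\beta+\delta\sqrt{2F},$$

and the same bound holds for $\Sigma\Phi^*$. Finally,

$$\Gamma=\kappa^{-1}\sum_{k\ge0}(1-\kappa^{-1})^k\Phi^{k+1}=\kappa^{-1}\Phi+\Phi\Gamma'\Phi,\qquad\|\Gamma'\|\le1.$$

The columns of $\Gamma$ outside the support of $m$ vanish. Hence

$$[fm]=\rho(\Sigma\Gamma\Sigma)\le F/\kappa+\|\Sigma\Phi\|\,\|\Sigma\Phi^*\|.\qquad\square$$

We now construct the partitions. Given two partitions of $X$, call a set *doubly cut* if it lies in no block of either. From here on, $\chi$ counts doubly cut segments.

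**Theorem 1.** *Let $M=D-W$ be an irreducible nonsingular M-matrix with $Me\ge0$, and let $\Phi=M^{-1}\operatorname{Diag}(Me)$. There exist two partitions of $X$ into blocks of $d_\Phi$-diameter less than $1/16$, and a number $2\le L\le C\Lambda^{30}$, such that*

$$\sum_\gamma p_0(\gamma)\exp(\chi(\gamma)/L)<\infty.$$

**Proof.** Put

$$B=\lceil20\Lambda\rceil,\qquad\kappa=B^3,\qquad\eta=B^{-3},\qquad\delta=\tfrac12B^{-2},\qquad\Delta=(C_0\Lambda^6)^{-1},$$

where $C_0$ is a sufficiently large absolute constant.

*Step 1: thick interfaces.* Let $d_0=d_\Phi$. By Lemma 5 it has a clock $c_0$ of size at most $16\Lambda$. Adding a small positive vector, we may assume that $c_0>0$ and $[c_0]\le17\Lambda$.

The unit vectors $y_i=(\sqrt{\Phi_{iz}})_z$ are nonnegative, and $\|y_i-y_j\|_2=d_0(i,j)$. For a standard Gaussian vector $g$, put $\varphi(i)=\operatorname{clip}(16g^Ty_i)$.

If $d_0(i,j)\ge1/16$, then $y_j=\lambda y_i+\lambda'y$, where $y\perp y_i$ is a unit vector, $0\le\lambda\le1$ and $\lambda'\ge1/17$. The event $\{-1/16\le g^Ty_i\le0,\ g^Ty\ge3\}$ has a fixed positive probability, and on it $\varphi(i)=0$ and $\varphi(j)=1$.

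Take $n_0$ independent copies $\varphi_{0,\alpha}$, where $n_0=\lceil C\Lambda\rceil$. By the Gaussian tail bound and a union bound, they can be chosen so that:

- all of them are $C\sqrt\Lambda$-Lipschitz, hence $\Delta^{-1}$-Lipschitz, for $d_0$;
- every pair at distance at least $1/16$ receives the values $0$ and $1$ from one of them.

Set $\psi_{0,\alpha}=\varphi_{0,\alpha}$.

We shall define functions $\varphi_{k,\alpha},\psi_{k,\alpha}:X\to[0,1]$ and vectors $c_k$ recursively. Let $a_k(i)$ be the number of pairs $(\alpha,\alpha')$ for which both $\varphi_{k,\alpha}(i)$ and $\psi_{k,\alpha'}(i)$ lie in the open interval $(0,1)$. Put

$$Z_k=\{i:a_k(i)>0\},\qquad m_k=a_k\sum_{h=0}^kB^{2(k-h)}c_h. \tag{8}$$

Thus $Z_k$ is the set where the two families of interfaces meet. We stop at the first index $J$ with $Z_J=\emptyset$.

*Step 2: thinning.* Suppose that $Z_{k-1}\ne\emptyset$, so that $m_{k-1}\ne0$. Lemma 6, applied to $m_{k-1}$, gives a weight $\mu$, pseudometrics $d_k^\pm$ and their common clock $c_k$. Let $d_k=\max(d_k^+,d_k^-)$. Apply Lemma 3 to $d_k$, $\mu$ and $a_{k-1}$, with $n_1=nn_0^2$. By the choice of $C_0$, the resulting sets $U$ have diameter at most $\delta$.

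On each core we choose below two constants $\theta,\theta'\in\{1/B,\dots,(B-2)/B\}$. The cores are more than $\Delta$ apart. Hence these values extend to $\Delta^{-1}$-Lipschitz functions $\theta,\theta':X\to[1/B,1-2/B]$: take $\min_j(\theta(j)+d_k(i,j)/\Delta)$ over core points $j$, and truncate. Define

$$\varphi_{k,\alpha}=\operatorname{clip}\big(B(\varphi_{k-1,\alpha}-\theta)\big),\qquad\psi_{k,\alpha}=\operatorname{clip}\big(B(\psi_{k-1,\alpha}-\theta')\big). \tag{9}$$

Values at most $1/B$ become $0$, and values at least $1-1/B$ become $1$. In particular $a_k\le a_{k-1}$. Put $f=B^2a_k/a_{k-1}$ on $Z_{k-1}$ and $f=0$ elsewhere. Then

$$0\le f\le B^2e,\qquad m_k=fm_{k-1}+a_kc_k.$$

To choose the constants on a core, first draw them independently and uniformly. A given value is sent into $(0,1)$ by at most one threshold. Thus, at each point of the core,

$$\mathbb Ef\le B^2/(B-2)^2\le1+5/B.$$

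Let $Y$ and $Y'$ be the averages of $f$ over the core with weights $\mu$ and $a_{k-1}$, taken as zero if the weight vanishes. Then $\mathbb E(Y+Y'/B)\le1+7/B$. Fix a choice for which $Y+Y'/B\le1+7/B$. Including the points outside the core, we get

$$(f\mu)(U)\le(1+8/B)\,\mu(U),\qquad a_k(U)\le\Big(\frac{B+7}{B^2}+\eta\Big)a_{k-1}(U)\le\tfrac12a_{k-1}(U). \tag{10}$$

*Step 3: sizes.* The integer $a_k(X)$ is at least halved at each step, so $J\le C\Lambda$. Lemma 6 and (10) give $[fm_{k-1}]\le(1+13/B)[m_{k-1}]$. Since $[c_k]\le C\Lambda^4$ and $a_k\le n_0^2$,

$$[m_k]\le(1+13/B)[m_{k-1}]+C\Lambda^6 .$$

Also $[m_0]\le C\Lambda^3$ and $(1+13/B)^J\le C$. Therefore

$$[m_k]\le C\Lambda^7,\qquad0\le k\le J. \tag{11}$$

*Step 4: the partitions.* Let the first partition be generated by the sets $\{\varphi_{J,\alpha}\ge1/2\}$, and the second by the sets $\{\psi_{J,\alpha}\ge1/2\}$. The recursion (9) preserves the values $0$ and $1$. By Step 1, all blocks have $d_0$-diameter less than $1/16$.

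Let $\sigma$ be doubly cut. It is split by some set $\{\varphi_{J,\alpha}\ge1/2\}$ and by some set $\{\psi_{J,\alpha'}\ge1/2\}$. For every $k\le J$, each of $\varphi_{k,\alpha}$ and $\psi_{k,\alpha'}$ then takes on $\sigma$ a value above $1/B$ and a value below $1-1/B$. If both functions oscillate by at most $1/B$ on $\sigma$, it follows that $\sigma\subseteq Z_k$.

Since $Z_J$ is empty, there is a first $k$ at which one of the two oscillations exceeds $1/B$. For this $k$ we have $\sigma\subseteq Z_{k-1}$, where $Z_{-1}=X$. By (9) and induction, each oscillation is at most

$$\Delta^{-1}\sum_{h=0}^kB^{k-h+1}\operatorname{diam}_{d_h}\sigma .$$

Hence, for some $h\le k$ and one choice of sign,

$$\sigma\subseteq Z_{k-1},\qquad\operatorname{diam}_{d_h^\pm}\sigma\ge r_{kh}:=\frac{\Delta B^{h-k-2}}{J+1}, \tag{12}$$

where $d_0^\pm=d_0$.

The conditions (12) define at most $2(J+1)^2$ families, controlled by the respective vectors $r_{kh}^{-2}c_h1_{Z_{k-1}}$. By (8), all these vectors are bounded by

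$$c=(J+1)^2\Delta^{-2}B^6\sum_{k=0}^J(m_k+c_k).$$

By (11), $[c]\le C\Lambda^{28}$. Lemma 4(b) completes the proof. $\square$

The number two enters in Step 2. Making an interface $B$ times thinner multiplies its clock by $B^2$, and each of the two independent thresholds recovers almost exactly one factor $B$.

We return to the matrix $A$ and choose the outer splitting. The shift must be large enough for Hellinger balls to contain few points, and small enough to leave few slow modes.

**Lemma 7.** *Let $A$ be an irreducible M-matrix with $Ae\ge0$, and let $1\le s\le n$. There exists $N=\operatorname{Diag}(\nu)$, with $0\le\nu_i\le A_{ii}$, such that $M=A+N$ is nonsingular and the following holds for*

$$\Phi=M^{-1}\operatorname{Diag}(Me),\qquad t_z=\frac2s\Big(1+\sum_i\Phi_{iz}\Big),\qquad\beta_i=\sum_z(\Phi_{iz}-3t_z)_+ .$$

*(a) For every $i$, either $\nu_i=A_{ii}$ or $\beta_i\ge1/32$.*

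*(b) For every $i$, $\sum_z((M^{-1}N)_{iz}-3t_z)_+\le1/32$.*

**Proof.** The vector $\beta$ depends continuously on $\nu\ge0$, except that it is undefined at $\nu=0$ when $A$ is singular. In that case $A\Phi=N(I-\Phi)\to O$ as $\nu\to0$. The null space of $A$ is spanned by $e$, so the oscillation of each column of $\Phi$ tends to zero. For small $\nu$ we get $\Phi_{iz}\le t_z$, and hence $\beta=0$. Thus $\beta(0)=0$ is a continuous extension.

Consider the map that replaces each $\nu_i$ by the point of $[0,A_{ii}]$ nearest to $\nu_i+1/32-\beta_i(\nu)$. By Brouwer's theorem it has a fixed point. There (a) holds, and $\beta_i\le1/32$ whenever $\nu_i>0$. If $A$ is singular, (a) forces $\nu\ne0$. So $M$ is nonsingular.

Since $M^{-1}N\le\Phi$, (b) holds where $\nu_i>0$. Let $\Omega=\{i:\nu_i=0\}$. If $\Omega=X$, there is nothing to prove. Otherwise, the rows of $M^{-1}N$ in $\Omega$ are obtained from the other rows by the substochastic matrix $-M_{\Omega\Omega}^{-1}M_{\Omega\Omega^c}$. The sum in (b) is a convex function of the row and vanishes at zero. Hence (b) holds on $\Omega$ too. $\square$

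**Lemma 8.** *Let $T$ be substochastic. Suppose that $t>0$, $\vartheta=\sum_zt_z\ge1$, and $\sum_z(T_{iz}-t_z)_+\le1/16$ for all $i$.*

*(a) At most $128\vartheta$ eigenvalues of $T$ exceed $1/2$ in modulus.*

*(b) Let $V=\{0\}$, or let $V=\operatorname{span}(e)$ and $Te=e$. There is a matrix $\Pi$ of rank at most $128\vartheta$, vanishing on $V$, such that for every $y_0$ the sequence $y_l=(T(I-\Pi))^ly_0$ has a limit $y_\infty\in V$, with*

$$\|y_l-y_\infty\|_\infty\le C\sqrt\vartheta\,2^{-l}\|y_0\|_\infty .$$

**Proof.** Let $\tau^T=t^T(I-T/2)^{-1}$. Then $\tau\ge t$, $\tau^TT\le2\tau^T$ and $\tau(X)\le2\vartheta$. Unmarked norms and adjoints refer to $\ell^2(\tau)$.

Write $T=T_0+T_1$ with $(T_0)_{iz}=\min(T_{iz},t_z)$. By Cauchy–Schwarz, $\|T_1\|^2\le2/16$, so $\|T_1\|\le3/8$. The squared Hilbert–Schmidt norm of $T_0$ is

$$\sum_{i,z}\tau_i(T_0)_{iz}^2/\tau_z\le2\vartheta .$$

If $k\ge 1$ eigenvalues exceed $1/2$ in modulus, Lemma 2 gives $k/2\le3k/8+\sqrt{2\vartheta k}$. This proves (a).

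Let $E$ be the orthogonal projection onto $V^\perp$; note that $\|E\|_\infty\le2$. Let $\Pi$ be the orthogonal projection onto the right singular vectors of $T_0E$ with singular value above $1/8$. Its rank is at most $128\vartheta$, and its range lies in $V^\perp$. Put $g_l=Ey_l$ and $g_l'=(I-\Pi)g_l$. Then

$$g_{l+1}=ETg_l',\qquad y_{l+1}-y_l=Tg_l'-g_l,\qquad\|Tg_l'\|\le\tfrac12\|g_l\|. \tag{13}$$

Thus $\|g_l\|\le2^{-l}\sqrt{2\vartheta}\,\|y_0\|_\infty$.

Cauchy–Schwarz also gives $\|T_0\xi\|_\infty\le\|\xi\|$ and $\|T_0^*\xi\|_\infty\le\sqrt2\|\xi\|$. We can write $\Pi g_l=ET_0^*\xi$ with $\|\xi\|\le8\|g_l\|$, so $\|\Pi g_l\|_\infty\le23\|g_l\|$. Consequently

$$\tfrac12\|g_{l+1}\|_\infty\le\|Tg_l'\|_\infty\le\tfrac1{16}\|g_l\|_\infty+3\|g_l\|.$$

By induction, $\|g_l\|_\infty$ and $\|Tg_l'\|_\infty$ are at most $C\sqrt\vartheta\,2^{-l}\|y_0\|_\infty$. Summing the increments in (13) proves (b). $\square$

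We can now prove the main result.

**Theorem 2.** *Let $A$ be an irreducible M-matrix of order $n\ge2$, singular or not. Let $v>0$ satisfy $Av\ge0$, and let $1\le s\le n$. There exist a diagonal matrix $N\ge O$, with $M=A+N$ nonsingular, and two partitions of $X$ into blocks of at most $s$ indices with the following property. Let $P$ and $R$ be the corresponding block diagonal parts of $M$, let $H$ be either matrix in (3), and let $T$ be given by (4) with a fixed $q\ge C\Lambda^{31}$.*

*(a) At most $Cn/s$ eigenvalues of $T$, counted with multiplicity, exceed $1/2$ in modulus.*

*(b) There is a matrix $G$ of rank at most $Cn/s$ such that, if every outer step is preceded by the correction $x\leftarrow x+G(b-Ax)$, the iterates converge to a solution $x^*$ of (1) for every consistent $b$ and every $x^{(0)}$. Moreover,*

$$\|x^{(l)}-x^*\|_v\le C\sqrt{n/s}\;2^{-l}\,\|x^{(0)}-x^*\|_v .$$

**Proof.** By a diagonal similarity, assume $v=e$. Take $N$, $\Phi$, $t$ and $\beta$ from Lemma 7. Write $M=D-W$ with $D$ the diagonal of $M$, and put

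$$\omega=Me,\qquad M^\sharp=D-\Big(W+\frac{\omega e^T}{2n}\Big).$$

The walk of $M^\sharp$ follows that of $M$, but on being killed it restarts at a uniform state with probability $1/2$. By Lemma 1(b), $M^\sharp$ is an irreducible nonsingular M-matrix. Direct multiplication shows that

$$\Phi^\sharp:=(M^\sharp)^{-1}\operatorname{Diag}(M^\sharp e)=\tfrac12(\Phi+e\pi^T),\qquad\pi^T=e^T\Phi/n\le t^T .$$

Apply Theorem 1 to $M^\sharp$.

*Block sizes.* Let a block $U$ contain a point $i$ with $\beta_i\ge1/32$, and let $j\in U$. From $(\sqrt a-\sqrt{a'})^2\ge a/2-a'$ we get

$$\frac1{256}>d_{\Phi^\sharp}(i,j)^2\ge\frac14\sum_{z:\,\Phi_{jz}\le t_z}(\Phi_{iz}-3t_z)_+ .$$

Hence

$$\sum_{z:\,\Phi_{jz}>t_z}(\Phi_{iz}-3t_z)_+\ge\beta_i/2 .$$

For each $z$, fewer than $s/2$ indices $j$ satisfy $\Phi_{jz}>t_z$. Summing over $j\in U$ gives $|U|\le s$.

By Lemma 7(a), every other block consists of points with $\nu_i=A_{ii}$. Split those blocks into singletons. Let $\chi$ and $\chi'$ count doubly cut segments before and after this refinement.

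*The inner iteration.* Evaluate $\chi$ on the complete trajectory of the walk of $M$ started at $i$. Concatenating $k$ such trajectories by restarts at $i$ gives paths for $M^\sharp$, with an extra factor $(2n)^{-k}$ in their weight. Since $\chi$ is superadditive under concatenation, the finite sum in Theorem 1 is at least

$$\sum_{k\ge1}\Big(\frac{\mathbb E_i\exp(\chi/L)}{2n}\Big)^k .$$

Hence $\mathbb E_i\exp(\chi/L)<2n$.

The difference $\chi'-\chi$ is at most the number of visits to points with $\nu_j=A_{jj}$. At each such visit the walk is killed with probability at least $1/2$. Therefore

$$\mathbb P_i(\chi'\ge k)\le2n\exp(-k/(2L))+2^{1-k/2}\le4n\exp(-k/(2L)). \tag{14}$$

The entry $(P^{-1}Q)_{ij}$ is the probability that the walk from $i$ survives until it leaves its block of the first partition, and does so at $j$. The matrix $R^{-1}S$ has the same meaning for the second partition. Thus $(H^qe)_i$ is the probability of surviving a sequence of such exits. Two consecutive exits from different partitions form a doubly cut segment.

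In the alternating case, survival gives $\chi'\ge q/2$, by taking every other inner iteration. In the averaged case, independent fair coins choose the partitions. Group the exits in triples and count the triples whose first two coins differ. This count is binomial with parameters $\lfloor q/3\rfloor$ and $1/2$, it is independent of the walk, and survival forces $\chi'$ to be at least as large. In both cases (14) gives

$$\|H^q\|_\infty\le8n\exp\big(-q/(C\Lambda^{30})\big). \tag{15}$$

For $q\ge C\Lambda^{31}$, this is at most $1/32$.

*The outer iteration.* The matrix $(I-H)M^{-1}$ equals $R^{-1}(SP^{-1}+I)$ or $(P^{-1}+R^{-1})/2$. Hence $(I-H^q)M^{-1}\ge O$. It follows that

$$O\le T\le H^q+M^{-1}N,\qquad I-T=(I-H^q)M^{-1}A .$$

So $T$ is substochastic, and $Te=e$ if $A$ is singular. By (15) and Lemma 7(b), Lemma 8 applies with the vector $3t$, whose sum is $12n/s$. This proves (a).

For (b), let $V$ be the null space of $A$ and put $G=\Pi A^\dagger$, where $A^\dagger$ is the Moore–Penrose inverse. Since $\Pi$ vanishes on $V$, we have $GA=\Pi$. The error with respect to any solution is therefore propagated by $T(I-\Pi)$. Lemma 8(b) gives convergence to a solution $x^*$. Applying it to $y_0=x^{(0)}-x^*$ gives the estimate. $\square$

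Note that merging blocks can only decrease $\chi'$, so conclusions (a) and (b) also hold for coarser partitions. Assigning each block to the least loaded of $p$ processes gives loads of at most $n/p+s$ in each partition. For a Markov chain, $v$ is the stationary vector, and $\|\cdot\|_v$ measures the relative error in every probability. The limit is a multiple of $v$, which is nonzero for all $x^{(0)}$ outside a hyperplane.

For symmetric matrices the shift can be dropped, and we obtain a statement about the additive Schwarz preconditioner.

**Corollary 1.** *In Theorem 2, let $A$ be symmetric and $s<n$. Let $P_0$ and $R_0$ be the block diagonal parts of $A$ for the two partitions. The eigenvalues of $(P_0^{-1}+R_0^{-1})A$ lie in $[0,4]$, and at most $Cn/s$ of them are smaller than $1/(C\Lambda^{30})$.*

**Proof.** The eigenvalues are real and nonnegative. The matrix $I-\frac12(P_0^{-1}+R_0^{-1})A$ is nonnegative and maps $v$ to a vector at most $v$, which gives the upper bound.

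Apply (15) to $H=I-\frac12(P^{-1}+R^{-1})M$ and let $q\to\infty$. In the positive semidefinite order,

$$P_0^{-1}+R_0^{-1}\succeq P^{-1}+R^{-1}\succeq M^{-1}/(C\Lambda^{30}).$$

By Lemmas 7(b) and 8(a), all but $Cn/s$ eigenvalues of $M^{-1}A=I-M^{-1}N$ are at least $1/2$. Multiply the displayed inequality by $A^{1/2}$ on both sides and use the min–max principle. $\square$

## 4. Lower bounds

We first show that Theorem 2(a) fails with a single partition, already for constant coefficients.

**Theorem 3.** *Let $h\ge2$ and $r\ge2h$ be integers. Let $A$ be the five-point Laplacian on the periodic grid of side $hr$, so that $n=h^2r^2$, and put $s=h^4$. Take any nonzero diagonal $N\ge O$ and any partition into blocks of at most $s$ points. Let $P=R$ be the block diagonal part of $A+N$. Then $T$ has at least $n/(Cs^{3/4})$ eigenvalues in $[1-Cqs^{-1/4},1]$.*

**Proof.** Call an edge *cut* if it joins different blocks, and let $\Gamma$ be the set of endpoints of cut edges. Then $u^TPu\ge\sum_{i\in\Gamma}u_i^2$ for all $u$.

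Divide the grid into $r^2$ squares of side $h$. Label a square by the block containing more than half of its points, or give it a label of its own if there is no such block.

Suppose that the rectangle formed by two adjacent squares has fewer than $h/2$ cut edges. Then more than half of its long grid lines, and at least one short line, are uncut. These lines lie in one block, so the two labels agree. Thus two adjacent squares with different labels contain at least $h/4$ points of $\Gamma$.

A label occurs on $k\le2h^2\le r^2/2$ squares, and at least $\sqrt k/2$ adjacent pairs leave this class. To see this, suppose first that the class contains no full row or column of squares. It meets at least $\sqrt k$ rows or at least $\sqrt k$ columns, and each supplies such a pair. If it contains a full row, at least $r/2$ columns meet it without being contained in it. A full column is treated likewise.

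Summing over labels gives at least $r^2/(6h)$ adjacent pairs with different labels. For the rectangle $U$ of each such pair, put

$$u_i=(1-\operatorname{dist}_\infty(i,U)/h)_+ .$$

Then $u^TAu\le C$ and $\sum_{i\in\Gamma}u_i^2\ge h/4$. Each support meets or is adjacent to at most $C$ others. A fixed fraction of these functions therefore have disjoint, nonadjacent supports. They span a space of dimension at least $r^2/(Ch)=n/(Cs^{3/4})$, on which

$$u^TAu\le Ch^{-1}u^TPu.$$

Finally, $I-T=YA$ with $Y=\sum_{j<q'}(P^{-1}Q)^jP^{-1}$, where $q'$ is $2q$ or $q$. The spectrum of $P^{-1}Q$ lies in $(-1,1)$, so $Y$ is symmetric and $O\prec Y\preceq2qP^{-1}$. The min–max principle completes the proof. $\square$

For large $s$, one partition thus needs $q\ge s^{1/4}/C$ to reach the conclusion of Theorem 2(a). When $n/s$ is fixed, this is a power of $n$. The following example shows that the order $n/s$ cannot be improved.

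**Example 1.** Let $n=2sk$ and $A=A_0+\varepsilon A_1$. Here $A_0$ is the Laplacian of $k$ disjoint complete graphs on $2s$ vertices, and $A_1$ is the Laplacian of a connected graph. Fix $q$.

No block of size at most $s$ contains one of the complete graphs. Hence $P^{-1}$ and $R^{-1}$ remain bounded as $\varepsilon\to0$, uniformly in the partitions and in the diagonal matrix $N\ge O$. Since $H$ and $R^{-1}S$ are substochastic, $T=I-YA$ with $Y$ uniformly bounded.

Every limit point of $T$ therefore has the form $I-Y_0A_0$, and so has the eigenvalue one with multiplicity at least $k$. For small $\varepsilon$, every choice of shift and partitions leaves at least $n/(2s)$ eigenvalues of modulus above $1/2$.

## 5. Conclusions

For every irreducible M-matrix, a diagonal shift and two suitable partitions with blocks of size at most $s$ leave $O(n/s)$ slow modes after polylogarithmically many inner iterations with exact block solves. Each row is used twice, and the bounds depend only on $n$ and $s$. Neither the number of partitions nor the order of the number of slow modes can be reduced.

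The blocks depend on the entries of the matrix, so the theorem says nothing about a prescribed distribution of consecutive rows such as that of [5]. The shift comes from a fixed point theorem, the coarse correction is in general dense, and the exponent 31, which we have not optimized, is too large to predict iteration counts in practice. The true power of the logarithm and an inexpensive construction of the two partitions remain open.
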